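\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{standing}{Standing Assumption}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{A scenario approach for \\ multi-stage non-convex control design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A priori sample bounds for the scenario approach normally rest on convexity, on a finite Vapnik--Chervonenkis dimension, or on a known margin. A multi-stage control problem for a nonlinear control-affine system need have none of these: each constraint is convex in the most recent input and arbitrary in the earlier ones. We prove that this much convexity is enough. With $n$ decision variables and $N\ge 2n/\epsilon$ samples, the solutions of the sampled constraints whose violation probability exceeds $\epsilon$ have expected measure at most $(e\epsilon N/n)^{2n}e^{-\epsilon N}$. The measure is the one that picks each input uniformly from its sampled feasible set. Consequently any solver, for any cost, is certified with confidence $1-\beta$ by $\frac{2}{\epsilon}(n\ln\frac{16}{\gamma}+\ln\frac1\beta)$ samples, provided that each input is moved a fraction $\gamma$ of the way towards a random feasible input. The bound involves no Lipschitz constant and no length scale, extends to arbitrary discarding of samples, and is matched by a lower bound. If the constraints are convex in each input separately, no randomization is needed. The proof rests on a Helly-type theorem for the volume of a random subfamily of convex sets. As an application, we certify the entire prediction horizon in randomized Model Predictive Control of control-affine systems.
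\end{abstract}

\section{Introduction}

A controller for an uncertain plant is often required to meet its specifications with probability $1-\epsilon$. The scenario approach replaces this chance constraint by $N$ sampled constraints \cite{CC06}. For a convex program in $n$ variables, $N=O((n+\ln(1/\beta))/\epsilon)$ samples make the optimizer feasible with confidence $1-\beta$, whatever the distribution \cite{CG08,C10}. Some samples may also be discarded to improve the cost \cite{C10,CG11}. The sample size is known in advance, and the only feature of the problem that enters it is $n$.

The general theories for non-convex programs give up one of these two properties. Statistical learning theory needs a bound on the Vapnik--Chervonenkis (VC) dimension of the constraints \cite{ATC09,LL21}. Margin arguments need quantitative regularity and a fixed amount of slack \cite{LA08,L23}. The wait-and-judge theory needs neither, but its certificate is available only after the program has been solved, and may be uninformative \cite{CGR18,GC25}. A priori bounds of convex type are known for finite unions of convex programs \cite{MSL15} and for cascades of convex programs \cite{MPL15,KML14}.

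Grammatico, Zhang, Margellos, Goulart and Lygeros \cite{GZMGL} allow an arbitrary cost and an arbitrary solver, as long as the chance constraint is convex, possibly after a lifting. They certify every point in the convex hull of finitely many scenario solutions. Their main application is Model Predictive Control (MPC) of nonlinear control-affine systems, which they formulate with a chance constraint at every stage of the horizon. Only the first of these constraints is convex, and only the first is certified. The later ones depend on the early inputs through an arbitrary nonlinearity.

This paper treats all the stages. The only structure that we use is \emph{sequential convexity}: each constraint is convex in the last block of variables on which it depends. Our contributions are the following.
\begin{itemize}
\item We show that $2m$ randomly chosen members of a family of convex sets in $\R^m$ control the volume of its intersection up to a factor $4^m$ (Theorem~\ref{th:helly}).
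\item We bound the measure of the sampled-feasible solutions that violate the chance constraint, simultaneously for all ways of discarding $r$ samples (Theorem~\ref{th:main}). This certifies any solver after a small random perturbation, whose size is relative to the sampled feasible sets.
\item For separately convex constraints, we certify an entire set of solutions without randomization (Theorem~\ref{th:separate}).
\item We prove a lower bound that applies to every method and asymptotically matches the leading term of our sample size (Theorem~\ref{th:lower}).
\item We obtain a joint guarantee over the whole horizon for control-affine MPC, and a closed-loop bound that does not require feasibility at every time step.
\end{itemize}

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:discussion} relates them to earlier work, Section~\ref{sec:mpc} applies them to control, and Section~\ref{sec:conclusion} concludes. The appendices give the counterexamples, the proofs and the measure-theoretic details.

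\subsection*{Notation}
We write $\Z[a,b]$ for $\{a,\dots,b\}$ and $\vol$ for Lebesgue measure in the ambient space. A convex body is a compact convex set with non-empty interior. For $x=(x_1,\dots,x_K)$ we put $x_{<k}:=(x_1,\dots,x_{k-1})$, and similarly $x_{\le k}$. A factor with exponent zero equals one.

\section{Technical background and problem statement}\label{sec:background}

The decision variable $x=(x_1,\dots,x_K)$ has blocks $x_k\in\mc X_k\subset\R^{m_k}$. Let $n:=\sum_k m_k$ and $\mc X:=\prod_k\mc X_k$. The uncertainty $\delta$ lives in a probability space $(\Delta,\mc F,\PP)$, with $\PP$ unknown. We study the Chance Constrained Program
\begin{equation}\label{eq:CCP}
\textup{CCP}(\epsilon):\ \left\{
\begin{array}{l}
\displaystyle\min_{x\in\mc X}\ J(x)\\
\textup{sub. to: }\ \PP(\{\delta\in\Delta\mid g(x,\delta)\le0\})\ge1-\epsilon,
\end{array}\right.
\end{equation}
where $g(x,\delta):=\max_{k\in\Z[1,K]}g_k(x_{\le k},\delta)$.

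\begin{standing}[Sequential convexity]\label{ass:standing}
Each $\mc X_k$ is a convex body. Each function $g_k:\R^{m_1+\dots+m_k}\times\Delta\to\R$ is jointly measurable, and is convex in $x_k$ for every fixed $(x_{<k},\delta)$.
\end{standing}

Nothing is assumed about $J$. The dependence of $g_k$ on $x_{<k}$ and on $\delta$ need not be continuous.

\begin{remark}
The case $K=1$ is the class studied in \cite{GZMGL}. Blocks in which the constraints are jointly convex can be merged. A constraint with no convexity at all can be appended as a last stage with a dummy scalar block.
\end{remark}

\begin{definition}[Probability of violation]
A point $x$ \emph{violates} $\delta$ if $g(x,\delta)>0$, and $V(x)$ is the probability of this event. As in \cite{GZMGL}, we put $V(\X):=\sup_{x\in\X}V(x)$ for a set $\X$, with $V(\varnothing):=0$.
\end{definition}

Let $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ consist of independent samples from $\PP$. For a set $S\subseteq\Z[1,N]$ of retained indices, the Scenario Program is
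\begin{equation}\label{eq:SP}
\textup{SP}_S[\omega]:\ \left\{
\begin{array}{l}
\displaystyle\min_{x\in\mc X}\ J(x)\\
\textup{sub. to: }\ g(x,\delta^{(i)})\le0\quad\forall i\in S.
\end{array}\right.
\end{equation}
Its feasible set $\X^S$ is in general non-convex. It consists of the points $x$ for which every $x_k$ lies in the compact convex \emph{stage set}
\[
\X_k^S(x_{<k}):=\{y\in\mc X_k\mid g_k(x_{<k},y,\delta^{(i)})\le0\ \ \forall i\in S\}.
\]

\begin{definition}[Sequential measure]
The measure $\sigma_S$ on $\X^S$ has Lebesgue density
\begin{equation}\label{eq:rho}
\rho_S(x):=\prod_{k=1}^K\frac{\mathbf 1\{x_k\in\X_k^S(x_{<k})\}}{\vol\X_k^S(x_{<k})},
\end{equation}
where a factor is zero if its denominator vanishes.
\end{definition}

Thus $\sigma_S$ is the law obtained by drawing each block uniformly from its stage set, and stopping without an output if a stage set has no interior. Its total mass is at most one, with equality if no stop can occur. For $K=1$ it is the uniform distribution on the sampled feasible set. It is equivariant under invertible affine changes of each block, so it has no preferred scale.

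The volumes in \eqref{eq:rho} may depend on all $N$ samples. The following geometric fact is what limits this dependence.

\begin{theorem}\label{th:helly}
Let $C_0\subset\R^m$ be a convex body and let $C_i\subseteq\R^m$, $i\in S$, be finitely many closed convex sets. For $R\subseteq S$ put $C_R:=C_0\cap\bigcap_{i\in R}C_i$, and suppose that $\vol C_S>0$. Then there is a random set $I\subseteq S$ with $|I|\le2m$ such that
\begin{equation}\label{eq:helly}
\frac{\vol C_S}{\vol C_R}\ \ge\ 4^{-m}\Prob(I\subseteq R)\qquad\forall R\subseteq S.
\end{equation}
\end{theorem}

In particular, if each set is kept independently with probability $p$, then the expected volume ratio is at least $(p^2/4)^m$. The quantitative Helly theorem of B\'ar\'any, Katchalski and Pach \cite{BKP82} instead selects a single subfamily of size $2m$. Its loss in volume is $m^{\Theta(m)}$ in the worst case \cite{N16}.

\subsection{Known results on scenario approximations}

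Suppose that $K=1$ and $J$ is linear, that $r$ samples are discarded, and that the optimizer $x^\star$ is unique and violates the discarded samples. Then \cite{CG11}
\begin{equation}\label{eq:CG}
\PP^N\big(V(x^\star)>\epsilon\big)\le\binom{r+n-1}{r}\sum_{j=0}^{r+n-1}\binom Nj\epsilon^j(1-\epsilon)^{N-j}.
\end{equation}
For $K=1$ and arbitrary $J$, the convex hull of $M$ optimizers of convex programs with Helly's dimension $\zeta$ is certified in \cite{GZMGL} when
\begin{equation}\label{eq:hull}
N\ge\frac{e}{e-1}\,\frac{\min\{n+1,M\}}{\epsilon}\Big(\zeta-1+\ln\frac M\beta\Big).
\end{equation}

For $K\ge2$, no sample size depending only on $n$, $\epsilon$ and $\beta$ certifies the optimizer of \eqref{eq:SP}. None certifies even a uniformly random point of $\X^S$ (Appendix~\ref{app:examples}). We show that the sequential measure does admit such a sample size.

\section{Sequentially convex programs: \\ guarantees for arbitrary solvers}\label{sec:main}

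\subsection{Main results}

For an integer $r\ge0$ define
\begin{equation}\label{eq:Psi}
\Psi(\epsilon,n,r,N):=\Big(\frac{e\epsilon N}{n}\Big)^{2n}\Big(\frac{e\epsilon N}{r}\Big)^{r}e^{-\epsilon N}.
\end{equation}

\begin{theorem}\label{th:main}
Let $\epsilon\in(0,1)$ and $2n+r\le\epsilon N$. For every $\PP$,
\begin{equation}\label{eq:main}
\E\Big[\max_{|S|\ge N-r}\ \sigma_S\big(\{x\in\mc X\mid V(x)>\epsilon\}\big)\Big]\ \le\ \Psi(\epsilon,n,r,N),
\end{equation}
where the expectation is over $\omega\sim\PP^N$.
\end{theorem}

Up to a factor $4^n$, the right-hand side is the usual exponential estimate of the convex bound \eqref{eq:CG} in dimension $2n$.

A solver may well steer towards the exceptional set in \eqref{eq:main}. That set is exponentially small, however, so a slight perturbation is enough to miss it.

\begin{definition}[Dithered solver]\label{def:dither}
Fix $\gamma\in(0,1]$. The solver sees $\omega$ and selects $S$ with $|S|\ge N-r$. Then, for $k=1,\dots,K$:
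\begin{enumerate}
\item If $\X_k^S(x_{<k})$ has no interior, the run stops without an output.
\item The solver proposes any target $a_k\in\X_k^S(x_{<k})$.
\item A fresh point $\xi_k$ is drawn uniformly from $\X_k^S(x_{<k})$, and $x_k:=(1-\gamma)a_k+\gamma\xi_k$.
\end{enumerate}
The choices of the solver may be any measurable functions of the data, of its own randomness and of all earlier draws.
\end{definition}

By convexity of the stage sets, every output is feasible for $\textup{SP}_S[\omega]$. A typical target $a_k$ is the next block of a local or global solution of \eqref{eq:SP} with $x_{<k}$ held fixed. The solver may therefore look ahead over the whole horizon.

\begin{corollary}\label{cor:solver}
Let $\X_M$ be the set of outputs of $M$ runs of a dithered solver on the same multi-sample. Each run may select its own $S$ and may depend on the earlier runs. If $2n+r\le\epsilon N$, then
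\[
\Prob\big(V(\X_M)>\epsilon\big)\le M\gamma^{-n}\,\Psi(\epsilon,n,r,N),
\]
where the probability is over the samples and the runs.
\end{corollary}

\begin{corollary}\label{cor:size}
Let $\epsilon,\beta,\theta\in(0,1)$. We have $V(\X_M)\le\epsilon$ with probability at least $1-\beta$ if $r=0$ and
\begin{equation}\label{eq:size0}
N\ge\frac1{(1-\theta)\epsilon}\Big(n\ln\frac4{\theta^2\gamma}+\ln\frac M\beta\Big),
\end{equation}
or if $r\ge0$ and
\begin{equation}\label{eq:sizer}
N\ge\frac{r}{(1-\theta)^2\epsilon}+\frac1{\theta(1-\theta)\epsilon}\Big(n\ln\frac4{\theta^4\gamma}+\ln\frac M\beta\Big).
\end{equation}
\end{corollary}

With $\theta=1/2$ and $M=1$, condition \eqref{eq:size0} becomes $N\ge\frac2\epsilon(n\ln\frac{16}\gamma+\ln\frac1\beta)$.

\begin{remark}\label{rem:cost}
Regularity matters only for the cost of dithering. Let $J_k(x_{\le k})$ be the optimal value of \eqref{eq:SP} with the first $k$ blocks fixed. Suppose that $J_k$ is finite and $L$-Lipschitz in $x_k$ on the stage set, and that $a_k$ minimizes it. Then $J_k(x_{\le k})\le J_{k-1}(x_{<k})+\gamma L\operatorname{diam}\mc X_k$. The output is therefore optimal for \eqref{eq:SP} up to $\gamma L\sum_k\operatorname{diam}\mc X_k$, and the sample size is logarithmic in this accuracy.
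\end{remark}

\subsection{On separately convex programs}

Randomization can be removed for a subclass that is still non-convex.

\begin{assumption}\label{ass:separate}
For each $\delta$, the function $g(\cdot,\delta)$ is convex in each block when the other blocks are fixed.
\end{assumption}

A \emph{tube} is a product $B=B_1\times\dots\times B_K\subseteq\X^S$ of convex bodies. Its \emph{ratio} is
\[
\prod_{k=1}^K\ \sup_{x\in B}\frac{\vol\X_k^S(x_{<k})}{\vol B_k}.
\]
For $\Lambda\ge1$, let $\mathbb Y_\Lambda(\omega)$ be the set of centroids of all tubes of ratio at most $\Lambda$, over all $S$ with $|S|\ge N-r$.

\begin{theorem}\label{th:separate}
Suppose that Assumption~\ref{ass:separate} holds. Let $\epsilon\in(0,1)$, let $q\ge1$ be an integer, and put $\epsilon_q:=(1-2K(1-1/e)^q)\,\epsilon$. If $2qn+r\le\epsilon_qN$, then $V(\mathbb Y_\Lambda(\omega))\le\epsilon$ outside an event of probability at most
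\[
2\Lambda^q\,\Psi(\epsilon_q,qn,r,N).
\]
In particular, for $r=0$ and $q=\lceil2.2\ln(4K)\rceil$, this probability is at most $\beta\in(0,1)$ whenever
\begin{equation}\label{eq:sizesep}
N\ge\frac4\epsilon\Big(q\,(n\ln16+\ln\Lambda)+\ln\frac2\beta\Big).
\end{equation}
\end{theorem}

\subsection{A lower bound}

\begin{theorem}\label{th:lower}
Let $K\ge2$ and $m_k=m$ for all $k$. Let $1/\gamma\ge2$ be an integer, $\epsilon\in(0,1)$ and $\beta\in(0,1/4]$. There are a sequentially convex program, arising from a control-affine system, and a family of distributions with the following properties.
\begin{enumerate}
\item One dithered solver, with parameter $\gamma$ and $r=0$, returns an output almost surely under every distribution in the family.
\item Every randomized rule that, under every distribution in the family, maps $N$ samples to a point $x$ with $\Prob(V(x)\le\epsilon)\ge1-\beta$ needs
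\[
N\ge\frac{(n-m)\ln(1/\gamma)+\ln(1/(8\beta))}{\ln(1/(1-\epsilon))}.
\]
\end{enumerate}
\end{theorem}

Since $n-m\ge n/2$, the order of \eqref{eq:size0} is optimal for $M=1$, $\epsilon\le1/2$ and $\beta\le1/16$. Moreover, taking $\theta=1/\ln(1/\gamma)$ in \eqref{eq:size0} gives $(1+o(1))\,n\ln(1/\gamma)/\epsilon$ as $\gamma\to0$. The leading constant is therefore also sharp in the limit of long horizons and small $\epsilon$.

\section{Discussion and comparisons}\label{sec:discussion}

\subsection{Sampling and discarding}

Theorem~\ref{th:main} puts no condition on the discarding rule, and the output need not violate the discarded samples. Take $r=\lfloor(1-\theta)^3\epsilon N\rfloor$. Then \eqref{eq:sizer} holds as soon as
\[
N\ge\frac1{\theta^2(1-\theta)\epsilon}\Big(n\ln\frac4{\theta^4\gamma}+\ln\frac M\beta\Big).
\]
By the Chernoff bound, a fixed feasible point of $\textup{CCP}((1-\theta)^4\epsilon)$ violates more than $r$ samples with probability at most $\exp(-\theta^2(1-\theta)^3\epsilon N/2)$. Except on this event, optimal discarding yields a sampled program whose value is at most the cost of that point. Under the hypotheses of Remark~\ref{rem:cost}, the output thus competes with the optimum of the chance constrained program at a level arbitrarily close to $\epsilon$.

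\subsection{Comparison with set-based approaches}

Let $K=1$, and let $\X^S$ be a convex body with centroid $c_S$. For each $a\in\X^S$, the set $(1-\gamma)a+\gamma\X^S$ is a tube of ratio $\gamma^{-n}$. Theorem~\ref{th:separate} therefore certifies the non-convex union of the sets $(1-\gamma)\X^S+\gamma c_S$ over all admissible $S$. For $r=0$, the dependence of the sample size on $n$ is linear.

A convex hull that contains such a copy of a ball has exponentially many vertices, so \eqref{eq:hull} is quadratic in $n$ for the same task. Contracted sets also appear in probabilistic scaling \cite{MMLAD22}, where the scaling factor is determined by the data, and, in dual form for linear constraints, in \cite{HLO23}.

\subsection{Comparison with compression and PAC-Bayesian bounds}

The cascades in \cite{MPL15,KML14} have a triangular structure like ours. There, however, each block is the optimizer of its own convex program. This excludes a non-convex cost, and it excludes choosing an early block in view of the later sampled constraints.

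Averaging over a reference measure and paying for a density ratio is the PAC-Bayesian argument of McAllester \cite{M99}; see \cite{BGKF24} for its use in control. With a \emph{fixed} reference measure, it applies to arbitrary constraints. The price is at least the logarithm of the inverse mass of the sampled feasible set, which has no a priori bound. Building the reference measure from half of the data, as in \cite{APS06}, does not remove this obstacle (Appendix~\ref{app:examples}).

Our proof sums over all subsamples, in the manner of Clarkson and Shor \cite{CS89}; priors indexed by subsamples are also used in \cite{LM07}. The new step is Theorem~\ref{th:helly}, which shows that this sum dominates the measure $\sigma_S$ built from \emph{all} the retained data. The passage from an average to its centre in Theorem~\ref{th:separate} adapts an idea from margin bounds \cite{HG02}.

\subsection{Limitations}

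The guarantee concerns the outputs that are returned. A run may stop because a perturbation leaves a later stage set without interior. This cannot happen if the first stage set, and the stage set following every feasible prefix, have interior points. Otherwise the run can be repeated, at the price of the term $\ln M$. We make no claim about the cost of solving \eqref{eq:SP}, and we do not claim that the constant $4$ in Theorem~\ref{th:helly} is sharp.

\section{Randomized Model Predictive Control \\ and other control applications}\label{sec:mpc}

\subsection{Nonlinear control-affine systems}

Consider
\begin{equation}\label{eq:system}
z^+=f(z,v)+G(z,v)u,
\end{equation}
where $f$ and $G$ are measurable. The input lies in a convex body $\mc U\subset\R^m$, and the state must remain in a non-empty closed convex set $\mc Z$. A scenario is a disturbance sequence $\delta=(v_0,\dots,v_{K-1})$, whose entries may be dependent. Let $\phi(k;z,\mathbf u,\delta)$ be the state reached at time $k$ from $z$ under $\mathbf u=(u_0,\dots,u_{K-1})$.

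This state is affine in $u_{k-1}$. Standing Assumption~\ref{ass:standing} therefore holds with
\[
x_k=u_{k-1},\qquad g_k=\operatorname{dist}(\phi(k;z,\mathbf u,\delta),\mc Z),\qquad n=mK.
\]

\begin{theorem}\label{th:mpc}
Fix the initial state $z$, and let $\epsilon,\beta\in(0,1)$ and
\[
N\ge\frac2\epsilon\Big(mK\ln\frac{16}\gamma+\ln\frac1\beta\Big).
\]
With probability at least $1-\beta$, a dithered solver with $r=0$ either stops or returns $\mathbf u$ such that
\[
\PP\big(\{\delta\mid\phi(k;z,\mathbf u,\delta)\in\mc Z\ \ \forall k\in\Z[1,K]\}\big)\ge1-\epsilon.
\]
\end{theorem}

This certifies, jointly, all the chance constraints of the stochastic MPC problem posed in \cite{GZMGL}. The sample size does not depend on $f$, on $G$, or on the dimensions of the state and the disturbance.

For example, take $m=2$, $K=10$, $\gamma=0.01$, $\epsilon=0.05$ and $\beta=10^{-6}$. Then \eqref{eq:size0} with $\theta=0.15$ gives $N=4931$. The standard explicit bound $\frac{e}{(e-1)\epsilon}(n-1+\ln\frac1\beta)$ for the optimizer of a convex program of the same size gives $1039$.

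The closed-loop results in \cite{GZMGL,SFFM14} assume that the sampled program is feasible at every step. A guarantee over the whole horizon allows the controller to fall back on its last plan. Let the disturbances be independent and identically distributed in time. At each step the controller draws $N$ fresh scenarios and runs a dithered solver with $r=0$. If a plan is returned, it replaces the stored plan. In either case the next input of the stored plan is applied. Let $\tau$ be the first time at which no stored input is available.

\begin{corollary}\label{cor:closed}
For every $T\ge1$,
\[
\Prob\big(z_t\notin\mc Z\text{ for some }1\le t\le\min\{T,\tau\}\big)\le\frac{2T}{N}\Big(mK\ln\frac{16}\gamma+1\Big).
\]
\end{corollary}

Once a first plan has been found, $\tau$ is reached only after $K$ consecutive unsuccessful runs.

\subsection{Other non-convex control-design problems}

Consider a time-varying feedback law $u_k=\Theta_k\psi(z_k)$ with arbitrary measurable features $\psi$. Both $u_k$ and $z_{k+1}$ are affine in $\Theta_k$. Corollary~\ref{cor:size} therefore covers joint input and state chance constraints, with $n$ equal to the number of gains.

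If $f$ and $G$ are affine in $z$, the states are affine in each open-loop input separately. Likewise, for a linear system with uncertain matrices under affine feedback, the states are affine in each gain separately. Theorem~\ref{th:separate} applies in both cases.

\section{Conclusion}\label{sec:conclusion}

Convexity in the most recent decision suffices for an a priori, distribution-free scenario theory with arbitrary costs, solvers and discarding rules. The sample size is linear in the number of variables and logarithmic in the relative size of the perturbation, and both dependences are necessary. Whether the factor $4^{-m}$ in Theorem~\ref{th:helly} can be removed remains open.

\appendices

\section{Counterexamples}\label{app:examples}

\subsection*{A hidden feasible cell}

Let $K\ge2$ and $\mc X_k=[0,1]^m$. Partition $[0,1]^{n-m}$ into $H:=\gamma^{-(n-m)}$ cubic cells of side $\gamma$, and let $\kappa(x_{<K})\in\Z[1,H]$ be the index of the cell containing $x_{<K}$. For $\delta\in\{0,1\}^H$ put
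\[
g_k:=-1\quad(k<K),\qquad g_K(x,\delta):=\delta_{\kappa(x_{<K})}-\tfrac12 .
\]
This program comes from a system of the form \eqref{eq:system} with the constant disturbance $v_t=\delta$. The state consists of a clock, a shift register holding the last $K-1$ inputs, and a scalar $y$ constrained by $y\le1/2$. When the clock reads $K-1$, $y^+$ is the entry of $v$ indexed by the cell of the register. Otherwise $y^+=0$.

For $j\in\Z[1,H]$ and $\epsilon'\in(\epsilon,1)$, let $\PP_{j,\epsilon'}$ set $\delta_j=0$ and make the other entries independent Bernoulli variables with mean $\epsilon'$. Then $V=0$ over cell $j$ and $V=\epsilon'$ elsewhere. The sampled feasible set lies over the set $F$ of cells whose entry is zero in all $N$ samples. We have $j\in F$, and $|F|-1$ is binomial with parameters $H-1$ and $(1-\epsilon')^N$.

For fixed $N$ and $H\to\infty$, $|F|$ tends to infinity in probability. A uniformly random feasible point then has $V=\epsilon'$ with probability tending to one. So does the optimizer of a cost that penalizes cell $j$.

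\subsection*{An unknown scale}

Let $K=m=1$, $\mc X=[-1,1]$ and $g(x,\delta)=|x-c|-e^{-A\delta}$, where $|c|\le1/2$ and $\delta$ is uniform on $[1,2]$. Given any reference probability measure, choose $c$ outside its atoms. The mass of the sampled feasible set then tends to zero as $A\to\infty$.

Now let $N$ be even, and use as reference the uniform distribution on the feasible set of the first $N/2$ samples. With probability $1/2$ the largest sample lies in the second half, and on this event the mass again tends to zero. The bound of Corollary~\ref{cor:size} depends on neither $A$ nor $c$.

\section{Proofs}\label{app:proofs}

Besides Helly's theorem, we use the following facts. Let $C\subset\R^m$ be a convex body, let $D:=C-C$, and let $D^\circ$ be the polar of $D$. The inequalities of Brunn--Minkowski \cite{S14} and Rogers--Shephard \cite{RS57} give
\begin{equation}\label{eq:RS}
2^m\vol C\le\vol D\le\binom{2m}m\vol C\le4^m\vol C.
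\end{equation}
Kuperberg's form \cite{K08} of the Bourgain--Milman inequality and the Blaschke--Santal\'o inequality \cite{S14} give
\begin{equation}\label{eq:BS}
\frac{\pi^m}{m!}\le\vol D\,\vol D^\circ\le\frac{\pi^m}{\Gamma(m/2+1)^2}\le2^m\frac{\pi^m}{m!}.
\end{equation}
The last step holds because $m!/\Gamma(m/2+1)^2=\frac{2^m}\pi\int_0^\pi\sin^mt\,dt$. Finally, a closed half-space containing the centroid of $C$ contains at least a fraction $1/e$ of its volume \cite{G60}.

\subsection*{Proof of Theorem \ref{th:helly}}

For $R\subseteq S$ let $h_R(u):=\max_{y\in C_R}u^\top y$ and $D_R:=C_R-C_R$. Then
\[
D_R^\circ=\{u\in\R^m\mid h_R(u)+h_R(-u)\le1\}.
\]

Fix $u$ and $t>h_S(u)$. The convex sets $C_0\cap C_i$, $i\in S$, and $C_0\cap\{y\mid u^\top y\ge t\}$ have no common point. By Helly's theorem, some subfamily with at most $m+1$ members has no common point. It includes the last set, because $C_S\ne\varnothing$. Hence $h_{I'}(u)<t$ for some $I'\subseteq S$ with $|I'|\le m$. There are finitely many such sets $I'$, so letting $t\downarrow h_S(u)$ gives one with $h_{I'}(u)=h_S(u)$.

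Applying this to $u$ and to $-u$, we obtain $I(u)\subseteq S$ with
\[
|I(u)|\le2m,\qquad h_{I(u)}(u)=h_S(u),\qquad h_{I(u)}(-u)=h_S(-u).
\]
Take the first such set in a fixed order. The map $u\mapsto I(u)$ is then Borel, since support functions are continuous.

Let $u$ be uniform on $D_S^\circ$ and put $I:=I(u)$. If $I\subseteq R\subseteq S$, then $h_R(\pm u)=h_S(\pm u)$, and so $u\in D_R^\circ$. By \eqref{eq:BS} and then \eqref{eq:RS},
\[
\Prob(I\subseteq R)\le\frac{\vol D_R^\circ}{\vol D_S^\circ}\le2^m\frac{\vol D_S}{\vol D_R}\le4^m\frac{\vol C_S}{\vol C_R}.
\]
\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:main}}

Let $\mc A:=\{x\in\mc X\mid V(x)>\epsilon\}$ and $s:=2n+r\le\epsilon N$. Put
\[
p:=\frac{2n}{\epsilon N},\qquad a:=\frac r{\epsilon N},\qquad t:=\frac{N-s}{(1-\epsilon)N},\qquad b:=t-p .
\]
Since $p+a\le1\le t$, we have $0\le a\le b\le t$. Since $\epsilon p+\epsilon a+(1-\epsilon)t=1$, we also have
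\[
\epsilon a+(1-\epsilon)b=1-p.
\]
Let $w_i(x):=a$ if $x$ violates $\delta^{(i)}$, and $w_i(x):=b$ otherwise. Define
\[
W(\omega):=\sum_{R\subseteq\Z[1,N]}p^{|R|}\int_{\mc A}\rho_R(x)\prod_{i\notin R}w_i(x)\,dx .
\]

\emph{Upper bound on the mean of $W$.} The density $\rho_R$ depends only on the samples indexed by $R$. For fixed $x\in\mc A$, the factors $w_i(x)$ with $i\notin R$ are independent of these samples and of each other. Each has mean $V(x)a+(1-V(x))b\le1-p$. Tonelli's theorem and $\int\rho_R\le1$ give
\begin{equation}\label{eq:EW}
\E W\le\sum_Rp^{|R|}(1-p)^{N-|R|}=1 .
\end{equation}

\emph{Pointwise lower bound on $W$.} Fix $\omega$, a set $S$ with $|S|\ge N-r$, and a point $x$ with $\rho_S(x)>0$. For each $k$, apply Theorem~\ref{th:helly} with
\[
C_0=\mc X_k,\qquad C_i=\{y\in\R^{m_k}\mid g_k(x_{<k},y,\delta^{(i)})\le0\},\quad i\in S.
\]
Take the resulting random sets $I_1,\dots,I_K$ independent, and let $I$ be their union. Then $I\subseteq S$ and $|I|\le2n$. For every $R\subseteq S$,
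\begin{equation}\label{eq:ratio}
\frac{\rho_R(x)}{\rho_S(x)}=\prod_{k=1}^K\frac{\vol\X^S_k(x_{<k})}{\vol\X_k^R(x_{<k})}\ge\prod_{k=1}^K4^{-m_k}\Prob(I_k\subseteq R)=4^{-n}\Prob(I\subseteq R).
\end{equation}
Since $x\in\X^S$, we have $w_i(x)=b$ for $i\in S$. For $i\notin S$ we have $w_i(x)\ge a$. Therefore
\begin{align*}
\sum_{R\subseteq S}p^{|R|}\rho_R(x)\prod_{i\notin R}w_i(x)
&\ge4^{-n}\rho_S(x)\,a^{N-|S|}\,\E_I\Big[\sum_{R:\,I\subseteq R\subseteq S}p^{|R|}b^{|S|-|R|}\Big]\\
&=4^{-n}\rho_S(x)\,a^{N-|S|}\,\E_I\big[p^{|I|}t^{|S|-|I|}\big]\\
&\ge4^{-n}\rho_S(x)\,p^{2n}a^rt^{N-s}.
\end{align*}
The last step uses $p\le t$, $a\le t$, $|I|\le2n$ and $N-|S|\le r$. Integrating over $\mc A$ and maximizing over $S$, we obtain
\[
W\ge4^{-n}p^{2n}a^rt^{N-s}\max_{|S|\ge N-r}\sigma_S(\mc A).
\]

\emph{Conclusion.} We have
\[
t^{-(N-s)}=\Big(1-\frac{\epsilon N-s}{N-s}\Big)^{N-s}\le e^{s-\epsilon N}.
\]
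By \eqref{eq:EW}, the left-hand side of \eqref{eq:main} is therefore at most
\[
4^n\Big(\frac{\epsilon N}{2n}\Big)^{2n}\Big(\frac{\epsilon N}r\Big)^re^{2n+r-\epsilon N}=\Psi(\epsilon,n,r,N).
\]
\hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:solver}}

Consider one run. Condition on $\omega$, on the solver's own randomness and on the earlier runs. This fixes $S$. Given $x_{<k}$, the block $x_k$ is uniform on
\[
(1-\gamma)a_k+\gamma\X_k^S(x_{<k})\subseteq\X_k^S(x_{<k}),
\]
a subset of relative volume $\gamma^{m_k}$. The output thus has density at most $\gamma^{-n}\rho_S$. Its conditional probability of lying in $\mc A$ is at most $\gamma^{-n}\max_{|S|\ge N-r}\sigma_S(\mc A)$. Take expectations, apply Theorem~\ref{th:main}, and sum over the $M$ runs.
\hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:size}}

Put $\mu:=\epsilon N$. For $d,\lambda>0$, the inequality $\ln y\le y-1$ at $y=\lambda\mu/d$ gives
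\[
d\ln(e\mu/d)\le\lambda\mu+d\ln(1/\lambda).
\]
With $(d,\lambda)=(2n,\theta)$ we obtain
\begin{equation}\label{eq:tail}
\Psi(\epsilon,n,0,N)\le(4/\theta^2)^ne^{-(1-\theta)\mu}.
\end{equation}
With $(d,\lambda)=(2n,\theta^2)$ and, if $r>0$, with $(d,\lambda)=(r,1-\theta)$, we obtain
\[
\ln\Psi(\epsilon,n,r,N)\le n\ln\frac4{\theta^4}+\frac{r\theta}{1-\theta}-\theta(1-\theta)\mu ,
\]
where we used $\ln\frac1{1-\theta}\le\frac\theta{1-\theta}$. Hence each of \eqref{eq:size0} and \eqref{eq:sizer} implies $M\gamma^{-n}\Psi\le\beta$. Each also implies $2n+r\le\mu$, because $\ln(1/\theta)\ge1-\theta$. Now apply Corollary~\ref{cor:solver}.
\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:separate}}

Form a lifted program with blocks $y_k=(y_k^1,\dots,y_k^q)\in\mc X_k^q$ and constraints
\[
\tilde g_k(y_{\le k},\delta):=\max_{j_1,\dots,j_k\in\Z[1,q]}g_k(y_1^{j_1},\dots,y_k^{j_k},\delta).
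\]
It is sequentially convex and has $qn$ variables. A point $y$ violates $\delta$ exactly when some combination $(y_1^{j_1},\dots,y_K^{j_K})$ does. Denote its violation probability by $\tilde V$ and its sequential measures by $\tilde\sigma_S$. By Theorem~\ref{th:main} and Markov's inequality, the event
\[
\mc E:=\Big\{\omega\ \Big|\ \max_{|S|\ge N-r}\tilde\sigma_S(\{\tilde V>\epsilon_q\})\ge\tfrac12\Lambda^{-q}\Big\}
\]
has probability at most $2\Lambda^q\Psi(\epsilon_q,qn,r,N)$.

Suppose that a tube $B\subseteq\X^S$ of ratio at most $\Lambda$ has a centroid $c=(c_1,\dots,c_K)$ with $V(c)>\epsilon$. We show that $\omega\in\mc E$. Draw $y$ uniformly from $\tilde B:=\prod_kB_k^q$, and put $\eta:=K(1-1/e)^q$.

Fix a $\delta$ that $c$ violates. We replace the blocks of $c$ one at a time while preserving the violation. Suppose that $(y_1^{j_1},\dots,y_{k-1}^{j_{k-1}},c_k,\dots,c_K)$ violates $\delta$, with indices depending only on $y_{<k}$. With the other blocks fixed, the values of block $k$ that satisfy $\delta$ form a closed convex set that excludes $c_k$. Some closed half-space containing $c_k$ is disjoint from this set. By \cite{G60}, one of the points $y_k^j$ lies in that half-space except with probability at most $(1-1/e)^q$. After $K$ steps, we conclude that $y$ violates $\delta$ with probability at least $1-\eta$.

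By Fubini's theorem, the scenarios violated by $c$ but not by $y$ have expected $\PP$-mass at most $\eta V(c)$. With probability at least $1/2$ this mass is at most $2\eta V(c)$, and then
\[
\tilde V(y)\ge(1-2\eta)V(c)>\epsilon_q .
\]

For $y\in\tilde B$, the $k$-th lifted stage set is the $q$-th power of the intersection of the sets $\X_k^S(y_1^{j_1},\dots,y_{k-1}^{j_{k-1}})$. It contains $B_k^q$, and its volume is at most $(\sup_{x\in B}\vol\X_k^S(x_{<k}))^q$. On $\tilde B$, the density of $\tilde\sigma_S$ is therefore at least $\Lambda^{-q}/\vol\tilde B$. It follows that $\tilde\sigma_S(\{\tilde V>\epsilon_q\})\ge\Lambda^{-q}/2$, so $\omega\in\mc E$.

Finally, $q=\lceil2.2\ln(4K)\rceil$ gives $\eta\le1/4$, hence $\epsilon_q\ge\epsilon/2$. Under \eqref{eq:sizesep} we have $2qn\le\epsilon_qN$, and \eqref{eq:tail} with $\theta=1/2$ bounds the probability of $\mc E$ by $2\Lambda^q16^{qn}e^{-\epsilon N/4}\le\beta$.
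\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:lower}}

Use the first example of Appendix~\ref{app:examples} and the family $\{\PP_{j,\epsilon'}\}$.

For the first claim, the solver picks a cell in $F$. If its lower corner is $(b_1,\dots,b_{K-1})$, it proposes $a_k=b_k/(1-\gamma)\in[0,1]^m$ for $k<K$. Then $x_k=b_k+\gamma\xi_k$, so $x_{<K}$ lies in that cell almost surely. The last stage set is then all of $\mc X_K$.

For the second claim, fix $\epsilon'$ and draw $j$ uniformly. A rule succeeds only if its output lies over cell $j$. All indices in $F$ give the samples the same likelihood, so given the samples, $j$ is uniform on $F$. Put $\lambda:=(H-1)(1-\epsilon')^N$. The probability of failure is at least
\[
\E\big[1-1/|F|\big]\ge\tfrac12\Prob(|F|\ge2)\ge\tfrac12(1-e^{-\lambda}).
\]
If it is at most $\beta\le1/4$, then $\lambda\le-\ln(1-2\beta)\le4\beta$. Since $H-1\ge H/2$, we get $H(1-\epsilon')^N\le8\beta$. Let $\epsilon'\downarrow\epsilon$ and take logarithms.
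\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:mpc}}

Apply \eqref{eq:size0} with $n=mK$, $M=1$ and $\theta=1/2$.
\hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:closed}}

Let $V_s$ be the joint violation probability of the plan returned at time $s$, with $V_s:=0$ if no plan is returned. Condition on the past. Corollary~\ref{cor:solver} and \eqref{eq:tail} give
\[
\Prob(V_s>\epsilon)\le(16/\gamma)^ne^{-\epsilon N/2}
\]
for $\epsilon N\ge2n$. For smaller $\epsilon$ the right-hand side exceeds one. Integrating the minimum of this bound and one gives $\E V_s\le\frac2N(n\ln\frac{16}\gamma+1)$.

Suppose that $z_t\notin\mc Z$ with $1\le t\le\min\{T,\tau\}$. The input at time $t-1$ belongs to a plan returned at some time $s\le T-1$ with $t-s\le K$. That plan supplied all the inputs from time $s$ to time $t-1$, so it violates the scenario $(v_s,\dots,v_{s+K-1})$. This scenario is independent of the plan and of $z_s$. For each $s$, such a violation therefore has probability $\E V_s$. Sum over $s\in\Z[0,T-1]$.
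\hfill$\blacksquare$

\section{Measurability}

The functions $g_k$ are jointly measurable. By Tonelli's theorem, $V$ is Borel and $(\omega,x_{<k})\mapsto\vol\X_k^S(x_{<k})$ is measurable. Hence $(\omega,x)\mapsto\rho_S(x)$ is measurable, and so are $W$ and the finite maximum in \eqref{eq:main}. The random set $I$ in \eqref{eq:ratio} is used only to prove an inequality for fixed $(\omega,S,x)$, so it need not depend measurably on them. In Theorem~\ref{th:separate}, the guarantee holds outside the measurable event $\mc E$, and measurability of $V(\mathbb Y_\Lambda(\omega))$ is not required.

\end{document}
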